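# The Breakdown Point of the k Nearest Neighbors M-Regression with Gaussian Functional Data, and the Price of Keeping It Positive

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many outliers are needed to send the k nearest neighbors (kNN) M-regression estimator to infinity on a fixed proportion of future curves. We treat Gaussian covariates, semi-metrics defined by a linear operator, convex losses with bounded score, and kernels bounded above and below on $[0,1]$. When $k\ge C\log n$ and an effective dimension is large, we determine the logarithm of this number from the covariance eigenvalues, up to a square-root error and uniformly in $k$. For Brownian curves with the $L^2$ distance, if $k/\log n\to\infty$ and $k/n\to0$, the number is $k(n/k)^{\gamma+o(1)}$. Here $\gamma=4(\sqrt3-1)/3$ if only responses are altered, and $\gamma=64/(9\pi^2)$ if curves may be altered too. The breakdown point thus tends to zero. Another semi-metric can keep it positive, at a price. For eigenvalues asymptotic to $c_0j^{-\alpha}$ and a quantile loss, every nonrandom semi-metric of the above form that does so inflates the worst-case Lipschitz bias by a factor at least of order $(\log\log(n/k))^{(\alpha-1)/2}$. Projection on $4\log(n/k)/\log\log(n/k)$ principal components attains the least possible bias, constant included.

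**Keywords:** Functional data analysis, M-regression, kNN method, breakdown point, choice of the semi-metric, rate-distortion function.

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space, and let $\mu$ be the law of $X$. Curves are compared by a semi-metric $d(x,y)=\|T(x-y)\|$, with $T$ a bounded linear operator into a Hilbert space. This covers the norm, the principal component semi-metrics and, in a Sobolev space, the derivative semi-metrics [Ferraty and Vieu (2006)].

Let $N_k(x)$ index the $k$ curves nearest to $x$, with ties broken by index, and let $h_k$ be the largest of their distances to $x$. The kNN estimator of the M-regression is the smallest minimizer
$$\hat\theta_x=\operatorname*{argmin}_{t\in\mathbb R}\sum_{i\in N_k(x)}K\big(h_k^{-1}d(x,X_i)\big)\,\rho(Y_i-t),\tag{1}$$
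with the convention $0/0=0$.

Bachir et al. [Bachir, Almanjahie and Attouch (2020)] studied its almost complete convergence uniformly in $k$. They built on robust kernel regression [Azzedine, Laksaci and Ould Saïd (2008)] and on functional kNN smoothing [Burba, Ferraty and Vieu (2009); Kara-Zaïtri, Laksaci, Rachdi et al. (2017)]. After measuring the prediction error on test curves with a few responses perturbed, they concluded that the estimator is insensitive to the number of outliers.

This suggests asking how many outliers the predictor can really bear. At one given $x$, a number of order $k$ is always enough to ruin it. What matters for prediction is how many future curves can be ruined at once. Fix $p\in(0,1)$. In the spirit of Donoho and Huber [Donoho and Huber (1983)], let $m_Y$ be the least $m$ such that, for every $M>0$, one can change $m$ responses so that
$$\mu\{x:|\hat\theta_x|>M\}\ge p .$$
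Define $m_{XY}\le m_Y$ in the same way when $m$ whole pairs may be replaced. The two breakdown points are $m_Y/n$ and $m_{XY}/n$.

In a fixed Euclidean space, the cone argument of Stone [Stone (1977)] limits the number of queries that one observation can serve. In high dimension some points, called hubs, serve very many [Radovanović, Nanopoulos and Ivanović (2010)]. Györfi et al. [Györfi, Pestov, Walk et al. (2026)] relate consistency to the density of a selected neighbor and raise the problem of controlling it for functional predictors. For Gaussian measures, a small set can fill most of a small ball [Preiss (1981); Preiss, Riss and Tišer (2021)], and a recent preprint gives the spectral criterion for the differentiation theorem [arXiv:2612.15441 (2026)]. These results do not count outliers. Work on poisoning of kNN rules has concentrated on computing attacks for a given data set [Vartanian, Rosenbaum and Alfeld (2022); Centurion, Chubarian, Fan et al. (2023)].

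Our tools come from source coding. Exponential tilting of a ball around a random center is classical there [Dembo and Kontoyiannis (2002)], as is the fact that the matching words of a mismatched codebook are atypical [Kontoyiannis and Zamir (2006)]. Lemma 4 adapts Shannon's random coding and the converse argument of Kostina and Verdú [Kostina and Verdú (2012)]. Random and optimal quantization of Gaussian measures are studied in [Dereich (2003); Luschgy and Pagès (2004); Dereich and Lifshits (2005)], and the exponent $\gamma_{XY}$ below is the ratio of the corresponding coding rates.

We have two aims. The first is to determine $m_Y$ and $m_{XY}$ for Gaussian designs, with constants that depend neither on the design nor on $T$. This uniformity allows the second, which is to find the most accurate semi-metric among those with a positive breakdown point. To our knowledge, neither question has been answered before.

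Section 2 gives the conditions, the general theorem and its proof, followed by explicit exponents and the optimal semi-metric. Section 3 concludes.

## 2 Main results

We use the following conditions. Nothing is assumed about $Y$.

**(A1)** $X$ is centered Gaussian and $TX$ is not almost surely zero. The nonzero eigenvalues of the covariance of $TX$, finite or infinite in number, are $\lambda_1\ge\lambda_2\ge\cdots$.

**(A2)** The loss $\rho$ is convex, and its slope has finite limits $-\psi_-<0$ at $-\infty$ and $\psi_+>0$ at $+\infty$.

**(A3)** $0<c_1\le K\le c_2<\infty$ on $[0,1]$.

Condition (A2) covers the median, the quantiles, Huber's loss and $\sqrt{1+z^2}$. Condition (A3) covers the kernel used in the numerical work of Bachir et al.

For $s>0$ put
$$u_j=s\lambda_j,\qquad a_j=\frac{u_j}{1+u_j},\qquad w_j=a_j(1-a_j),\qquad \ell(s)=\frac12\sum_j\big[\log(1+u_j)-w_j\big].$$
As a function of $\log u_j$, the bracket has derivative $a_j^2(3-2a_j)$, which exceeds the derivative of $a_j^2$. Hence $\ell$ increases from $0$ to $\infty$, and $\sum a_j^2\le2\ell(s)$. From now on $s$ solves
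$$\ell(s)=L:=\log(n/k).$$
Define
$$v=\sum_ja_j^2,\qquad D=\frac12\sum_j\big[-\log(1-w_j)-w_j\big],\qquad I=L-D=\frac12\sum_j\log\frac{1+u_j+u_j^2}{1+u_j},$$
$$r^2=\frac1s\sum_j(a_j+w_j),\qquad R=\sup_{\tau\ge0}\frac12\Big\{\sum_j\big[\min(1,\tau\lambda_j)+\log^+(\tau\lambda_j)\big]-\tau r^2\Big\}.\tag{2}$$

The number $v\le 2L$ is an effective dimension. For a fixed infinite sequence $(\lambda_j)$ it tends to infinity with $n/k$. The number $R$ is the rate-distortion function of $TX$ at distortion $r^2$.

**Theorem 1.** *Assume (A1)–(A3). There is a constant $C$, depending only on $p$, $\rho$ and $K$, with the following property. For $n\ge C$, with probability at least $1-n^{-2}$, simultaneously for all $k$ such that $C\log n\le k<n$ and $v\ge C$,*
$$\Big|\log\frac{m_Y}{k}-I\Big|\le C(1+\sqrt D),\qquad \Big|\log\frac{m_{XY}}{k}-R\Big|\le C\sqrt v .\tag{3}$$

In particular $m_Y/n=\exp\{-D+O(1+\sqrt D)\}$. In this range, the breakdown point for responses stays away from zero exactly when $D$ stays bounded.

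**Proof of Theorem 1**

Put $\delta=\min(p,1-p)/8$. The constants $c,C$ depend only on $p,\rho,K$, and "$v$ large" means that $v$ exceeds such a constant. The $Z_j$ are independent standard normal variables.

Let $f_j$ be orthonormal eigenvectors for the $\lambda_j$. Write $\xi_j=\langle Tx,f_j\rangle/\sqrt{\lambda_j}$, and $\eta_j$ for the same coordinates of $y$. Under $\mu$ the $\xi_j$ are independent standard normal. Moreover $X=\sum\xi_je_j+X^0$, where $e_j=\mathbb E[\xi_jX]$, the term $X^0$ is independent of $(\xi_j)$, and $TX^0=0$. For almost every $x$ and every $y$,
$$d(x,y)^2\ge\sum_j\lambda_j(\xi_j-\eta_j)^2,\tag{4}$$
with equality for almost every $y$ and for $y$ in the span of the $e_j$. Set
$$\Lambda(x)=\frac12\sum_j\big[\log(1+u_j)+a_j\xi_j^2\big],\qquad F(x,y)=\frac s2\,d(x,y)^2-\Lambda(x).$$

Gaussian integration shows that $\Pi=e^{-F}\mu\otimes\mu$ is a probability measure. Under $\Pi$, $x$ has law $\mu$, we have $\eta_j=a_j\xi_j+\sqrt{1-a_j}\,Z_j$, and the components $X^0$ of $x$ and $y$ are independent. So $\eta_j\sim\mathcal N(0,1-w_j)$, and the law $Q$ of $y$ has $\mu$-density
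$$q(y)=\prod_j(1-w_j)^{-1/2}\exp\Big(-\frac{w_j\eta_j^2}{2(1-w_j)}\Big).$$
Under $Q$, $\log q$ has mean $D$ and variance $\frac12\sum w_j^2\le2D$.

Finally let $A=2/\sqrt\delta$ and
$$G=\Big\{x:\Big|\sum a_j(\xi_j^2-1)\Big|\le A\sqrt v,\ \Big|\sum a_j^2(\xi_j^2-1)\Big|\le A\sqrt v\Big\}.$$
Chebyshev's inequality gives $\mu(G)\ge1-\delta$. The theorem rests on four lemmas, proved below.

**Lemma 1.** *There are $\beta\in(0,1/2)$ and $t_0\ge0$ such that, if fewer than $\beta k$ of the responses in (1) lie outside $[y_1,y_2]$, then $\hat\theta_x\in[y_1-t_0,y_2+t_0]$. For a quantile loss one can take $t_0=0$.*

**Lemma 2.** *There are constants $C_1,C_2$ with the following property. Put $b=-L+\frac12\log v+C_1$ and consider the balls*
$$B(x)=\{y:F(x,y)\le b\},\qquad B_0(x)=\{y:F(x,y)\le-L+\log(\beta/2)\}.$$
*For $v$ large and $x\in G$, we have $3k\le n\mu(B(x))\le Ck$ and $n\mu(B_0(x))\le\beta k/2$. Both squared radii lie within $C_2\sqrt v/s$ of $r^2$.*

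**Lemma 3.** *There is a set $W$ with $Q(W^c)\le100/v$ such that, for almost every $y$,*
$$\mu\{x:y\in B(x)\}\le C\,\frac kn\,q(y)\big(1+\sqrt v\,\mathbb 1_{W^c}(y)\big).$$

**Lemma 4.** *Let $v$ be large.*

*(a) There is a set $G'$ with $\mu(G')\ge1-\delta$ such that $\mu\{x\in G\cap G':y\in B(x)\}\le e^{-R+C\sqrt v}$ for every $y\in\mathcal H$.*

*(b) There are at most $e^{R+C\sqrt v}$ points such that $B_0(x)$ contains one of them for all $x$ in a set of measure at least $1-3\delta$.*

*Step 1: the sample.* Put $\Delta=A_1(1+\sqrt D)$ and
$$U_1=\{q<e^{D-\Delta}\},\qquad U_2=\{q>e^{D+\Delta}\}\cup W^c.$$
Then $Q(U_i)\le2A_1^{-2}+100/v$. Lemma 3 and Fubini's theorem give
$$\int n\mu(B(x)\cap U_i)\,\mu(dx)\le Ck\,(A_1^{-2}+v^{-1/2}).$$
Fix $A_1$ so large that, for $v$ large, both quantities $n\mu(B(x)\cap U_i)$ are at most $\beta k/8$ outside a set of measure $\delta$.

For $x\in G$, count the sample curves in each of $B(x)$, $B_0(x)$, $B(x)\cap U_1$ and $B(x)\cap U_2$. Each count is binomial with mean at most $Ck$. By Bernstein's inequality it is within $\beta k/4$ of its mean, except with probability $2e^{-ck}$. Integrate over $x$ and apply Markov's inequality. Except with probability $Ce^{-ck}$, there is then a set $G_1\subset G$ with $\mu(G_1)\ge1-3\delta$ such that, for $x\in G_1$:

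- $B(x)$ contains at least $2k$ sample curves;
- $B_0(x)$ contains fewer than $\beta k$;
- each $B(x)\cap U_i$ contains fewer than $\beta k/2$.

Also $\mu(U_1^c)\le e^{\Delta-D}$ and $ne^{\Delta-D}=ke^{I+\Delta}\ge k$. So, except with probability $e^{-k/3}$, the set $U_1^c$ contains at most $2ke^{I+\Delta}$ sample curves. For $k\ge C\log n$, the exceptional probabilities add up over $k$ to at most $n^{-2}$. We work outside these events.

*Step 2: outlying responses.* Give every sample curve in $U_1^c$ the response $z$. For $x\in G_1$ the neighbors lie in $B(x)$, and fewer than $\beta k$ of them are in $U_1$. Lemma 1 gives $\hat\theta_x\ge z-t_0$. Since $z$ is arbitrary and $\mu(G_1)\ge p$, we get $m_Y\le2ke^{I+\Delta}$.

Conversely, suppose that changing $m$ responses makes $|\hat\theta_x|>\max_i|Y_i|+t_0$ on a set of measure at least $p$, where the $Y_i$ are the original responses. Call these $x$ *broken*. By Lemma 1, a broken $x$ has at least $\beta k$ altered neighbors. If also $x\in G_1$, at least $\beta k/2$ of them lie in $B(x)\setminus U_2$. Such $x$ have measure at least $p/2$. Integrating over them and using Lemma 3,
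$$\frac{\beta k}2\cdot\frac p2\le m\,C\,\frac kn\,e^{D+\Delta}.$$
Thus $m_Y\ge cke^{I-\Delta}$, which proves the first half of (3).

*Step 3: outlying pairs.* Place $k$ outliers with response $z$ at each point of Lemma 4(b). If this needs more than $n$ outliers, the upper bound is trivial because $m_{XY}\le n$. Otherwise, on a set of measure at least $1-6\delta\ge p$, the ball $B_0(x)$ contains at least $k$ outliers and fewer than $\beta k$ original curves. There $\hat\theta_x\ge z-t_0$. So $m_{XY}\le ke^{R+C\sqrt v}$.

Conversely, replace $m$ pairs and let $x\in G_1$ be broken. Either $B(x)$ has lost at least $k$ of its curves, or it still contains all the neighbors of $x$, and hence at least $\beta k$ outliers. In both cases it contains at least $\beta k$ of the $2m$ old and new positions. Integration over the broken points of $G_1\cap G'$ shows that, for any set $G'$ with $\mu(G')\ge1-\delta$,
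$$\frac{p\beta k}{2}\le2m_{XY}\,\sup_{y\in\mathcal H}\mu\{x\in G\cap G':y\in B(x)\}.\tag{5}$$
Lemma 4(a) completes the proof. ∎

The proofs of Lemmas 2 and 3 use an estimate for quadratic forms.

**Lemma 5.** *Let $V=V_0+\sum_j[\frac12b_j(Z_j^2-1)+\zeta_jZ_j]$, where $V_0$ is a constant, $0\le b_j\le1$, and $\sigma^2=\operatorname{Var}V\in(0,\infty)$.*

*(a) For every $z$, $\mathbb E[e^V\mathbb 1_{V\le z}]\le Ce^z/\sigma$.*

*(b) If $\nu=\sum b_j^2\to\infty$ and $\sigma^2\le3\nu$, the density of $(V-V_0)/\sigma$ converges uniformly to the standard normal density, uniformly in the coefficients.*

**Proof of Lemma 5.** The characteristic function $\varphi$ of $V-V_0$ satisfies
$$|\varphi(t)|=\prod_j(1+b_j^2t^2)^{-1/4}\exp\Big(-\frac{\zeta_j^2t^2}{2(1+b_j^2t^2)}\Big).$$
For $|t|\le1$ this is at most $e^{-\sigma^2t^2/4}$. Esseen's inequality [Petrov (1975), Chapter III] bounds the probability of any unit interval by $C\int_{-1}^1|\varphi|\le C/\sigma$. Summing over the intervals $(z-i-1,z-i]$, $i\ge0$, gives (a).

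The cumulant of order $i\ge3$ equals $\frac{(i-1)!}2\sum b_j^i+\frac{i!}2\sum b_j^{i-2}\zeta_j^2$, which is at most $i!\,\sigma^2$. So $\log\varphi(t/\sigma)=-t^2/2+O(|t|^3/\sigma)$ for $|t|\le\sigma/2$. Since $1+b_j^2t^2\ge(1+t^2)^{b_j^2}$, for $\nu\ge8$ we also have
$$|\varphi(t/\sigma)|\le\big(1+t^2/(3\nu)\big)^{-\nu/4}\le(1+t^2/24)^{-2}.$$
Fourier inversion and dominated convergence give (b). ∎

**Proof of Lemma 1.** Choose $t_0$ so that the slope of $\rho$ is at least $\psi_+/2$ on $(t_0,\infty)$ and at most $-\psi_-/2$ on $(-\infty,-t_0)$. For $t>y_2+t_0$, the slope of the sum in (1) is at least $k[(1-\beta)c_1\psi_-/2-\beta c_2\psi_+]$. This is positive for small $\beta$. The other side is symmetric. ∎

**Proof of Lemma 2.** Under $\Pi$, given $x$,
$$F=\frac12\sum_ja_j\big(Z_j-\sqrt{1-a_j}\,\xi_j\big)^2-\Lambda(x).$$
Therefore
$$\mathbb E_\Pi[F\mid x]=-L-\frac12\sum a_j^2(\xi_j^2-1),\qquad \operatorname{Var}_\Pi(F\mid x)=\frac v2+\sum a_j^2(1-a_j)\xi_j^2 .\tag{6}$$
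For $x\in G$ and $v$ large, the variance lies in $[v/2,3v]$. We use the identity
$$\mu\{y:F(x,y)\le z\}=\mathbb E_\Pi[e^F\mathbb 1_{F\le z}\mid x].$$
The right side is at most $e^z$, which gives the bound for $B_0(x)$. Lemma 5(a) gives the upper bound for $B(x)$.

Once $v$ is large in terms of $C_1$, the interval $[b-1,b]$ lies within $A+2$ standard deviations of the conditional mean. By Lemma 5(b), its conditional probability is at least $c/\sqrt v$, where $c$ depends only on $A$. Hence $\mu(B(x))\ge ce^{C_1-1}k/n$, and we fix $C_1$ so that $ce^{C_1-1}\ge3$.

Finally, the ball $\{F\le z\}$ has squared radius $2(z+\Lambda(x))/s$, and $2(\Lambda(x)-L)=sr^2+\sum a_j(\xi_j^2-1)$. The claim on the radii follows from the definition of $G$. ∎

**Proof of Lemma 3.** We now condition on $y$ instead of $x$:
$$\mu\{x:y\in B(x)\}=q(y)\,\mathbb E_\Pi[e^F\mathbb 1_{F\le b}\mid y].$$
The expectation is at most $e^b=C\sqrt v\,k/n$, which is the bound claimed outside $W$.

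Given $y$, we have $\xi_j=u_j\eta_j/P_j+Z_j/\sqrt{P_j}$, where $P_j=1+u_ja_j$. So $F$ has the form of Lemma 5, with
$$b_j=\frac{u_j^2}{1+u_j+u_j^2},\qquad \zeta_j=-\frac{u_j\eta_j}{P_j^{3/2}}.$$
If $u_j\ge1$, then $b_j\ge1/3$. If $u_j<1$, then $\zeta_j^2\ge a_j^2\eta_j^2/4$. Hence
$$\operatorname{Var}_\Pi(F\mid y)\ge S/18,\qquad S=\sum_j a_j^2\min(1,\eta_j^2).$$
Let $W=\{S\ge v/10\}$. On $W$, Lemma 5(a) bounds the expectation by $Ce^b/\sqrt v\le Ck/n$.

Under $Q$, the $\eta_j$ are independent with variance at least $3/4$. So $S$ has mean at least $\frac34\mathbb P(|Z_1|\ge1)\,v\ge v/5$ and variance at most $v$. Thus $Q(W^c)\le100/v$. ∎

**Proof of Lemma 4.** For $0\le\tau\le2s$ put $M_j=\min(1,\tau\lambda_j)$ and
$$R_\tau=\frac12\sum\log^+(\tau\lambda_j),\qquad \chi(\tau)=\tau r^2-\sum M_j,\qquad \Lambda_\tau(x)=R_\tau+\frac12\sum M_j\xi_j^2 .$$
Since $M_j\le3a_j$, we have $\sum M_j^2\le9v$. Separating the cases $u_j\le1/2$ and $u_j>1/2$ gives
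$$2a_j(2-a_j)-\min(1,2u_j)\ge a_j/9,$$
so $\chi(2s)\ge v/9$. The function maximized in (2) equals $R_\tau-\chi(\tau)/2$. It is concave, with derivative $-\chi(\tau)/(2\tau)$. Its maximum is therefore attained in $[0,2s]$.

(a) Let $\tau$ be a maximizer. For every $y$,
$$\int\exp\Big(\Lambda_\tau(x)-\frac\tau2d(x,y)^2\Big)\mu(dx)\le1.\tag{7}$$
Indeed, use (4) and Fatou's lemma. A coordinate with $\tau\lambda_j>1$ contributes the factor $1$, and any other contributes $\exp(-M_j(1-M_j)\eta_j^2/2)\le1$.

The variable $\Lambda_\tau$ has mean $R+\tau r^2/2$ and variance at most $9v/2$. Let $G'$ be the set where it is at least its mean minus $C\sqrt v$, with $C$ chosen so that $\mu(G')\ge1-\delta$. If $x\in G\cap G'$ and $y\in B(x)$, then Lemma 2 shows that the exponent in (7) is at least $R-C\sqrt v$. Markov's inequality gives (a).

(b) For $\tau\in(0,2s]$, couple $x\sim\mu$ with a point $y=\sum_{\tau\lambda_j>1}\eta_je_j$ as follows. The $\eta_j$ are independent $\mathcal N(0,1-1/(\tau\lambda_j))$, and $\xi_j=\eta_j+Z_j/\sqrt{\tau\lambda_j}$ for these indices. For the other indices, $\xi_j=Z_j$. Let $P^*$ be the law of $y$.

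Then $\tau d(x,y)^2=\sum M_jZ_j^2$. The law of $y$ given $x$ has $P^*$-density $e^{\iota}$, where $\iota=\Lambda_\tau(x)-\tau d(x,y)^2/2$ has mean $R_\tau$. By Chebyshev's inequality there is a constant $A_2$, independent of $\tau$, such that with probability at least $1-\delta/2$,
$$\tau d(x,y)^2\le\sum M_j+A_2\sqrt v\qquad\text{and}\qquad \iota\le R_\tau+A_2\sqrt v .\tag{8}$$

Since $\chi$ is continuous, $\chi(0)=0$ and $\chi(2s)\ge v/9$, for $v$ large we can choose $\tau\in(0,2s]$ with $\chi(\tau)=(A_2+2C_2)\sqrt v$. Then $R_\tau\le R+\chi(\tau)/2\le R+C\sqrt v$. Also, (8) implies $d(x,y)^2\le r^2-C_2\sqrt v/s$, and hence $y\in B_0(x)$ when $x\in G$.

For $x$ in a subset of $G$ of measure at least $1-2\delta$, the event (8) has conditional probability at least $1/2$. For such $x$,
$$P^*(B_0(x))\ge\tfrac12e^{-R_\tau-A_2\sqrt v}.$$
A sample of $\lceil2\log(1/\delta)e^{R_\tau+A_2\sqrt v}\rceil$ points from $P^*$ misses each such ball with probability at most $\delta$. By Fubini's theorem, some realization has the required property. ∎

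### 2.1 Polynomially decaying eigenvalues

**Corollary.** *Assume (A1)–(A3), with a fixed $T$ and $\lambda_j\sim c_0j^{-\alpha}$, $\alpha>1$. Let $k_{1,n}/\log n\to\infty$ and $k_{2,n}/n\to0$. Then, almost completely and uniformly in $k_{1,n}\le k\le k_{2,n}$,*
$$\frac{\log(m_Y/k)}{\log(n/k)}\to\gamma_Y=\frac{2\cos\frac{\pi}{3\alpha}-1}{1-\alpha^{-2}},\qquad \frac{\log(m_{XY}/k)}{\log(n/k)}\to\gamma_{XY}=\Big(\frac{\alpha^3\sin(\pi/\alpha)}{\pi(\alpha^2-1)}\Big)^{\alpha/(\alpha-1)}.$$
*Moreover $\gamma_{XY}\le\gamma_Y<1$.*

**Proof.** Put $z=(c_0s)^{1/\alpha}$ and $\omega=\pi/\sin(\pi/\alpha)$. Each summand below is a difference of monotone functions $g$ of $u_j$. For these, comparison with an integral gives $\sum g(u_j)\sim z\int_0^\infty g(t^{-\alpha})\,dt$.

For $|\arg\zeta|<\pi$ we have $\int_0^\infty\log(1+\zeta t^{-\alpha})\,dt=\omega\zeta^{1/\alpha}$. Differentiating in $\log\zeta$ at $\zeta=1$ gives $\sum a_j\sim z\omega/\alpha$ and $\sum w_j\sim z\omega/\alpha^2$. Since $1+u+u^2=(1+e^{i\pi/3}u)(1+e^{-i\pi/3}u)$,
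$$L\sim\frac{z\omega}2(1-\alpha^{-2}),\qquad I\sim\frac{z\omega}2\Big(2\cos\frac\pi{3\alpha}-1\Big),\qquad sr^2\sim z\omega\,\frac{\alpha+1}{\alpha^2}.\tag{9}$$
Likewise $v$ and $D$ are asymptotic to positive multiples of $z$. So Theorem 1 applies with errors $O(\sqrt L)$, and $I/L\to\gamma_Y<1$.

Put $z'=(c_0\tau)^{1/\alpha}$. Then $\sum\min(1,\tau\lambda_j)\sim z'\alpha/(\alpha-1)$ and $R_\tau\sim\alpha z'/2$. The maximizer in (2) solves $\chi(\tau)=0$, which gives
$$(z'/z)^{\alpha-1}\to\frac{\alpha^3}{\omega(\alpha^2-1)}.$$
Hence $R/L\to\gamma_{XY}$. The remaining inequality follows from $m_{XY}\le m_Y$. ∎

**Table 1:** The exponents for three processes on $[0,1]$

| Process and semi-metric | $\alpha$ | $\gamma_Y$ | $\gamma_{XY}$ |
|---|---|---|---|
| Fractional Brownian motion, index $1/4$, $L^2$ | $3/2$ | 0.958 | 0.412 |
| Brownian motion, $L^2$ | 2 | $4(\sqrt3-1)/3\approx0.976$ | $64/(9\pi^2)\approx0.721$ |
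| Integrated Brownian motion, $L^2$ | 4 | 0.994 | 0.947 |
| Integrated Brownian motion, first derivative | 2 | 0.976 | 0.721 |

The last two rows show that passing to the derivative semi-metric can lower the resistance to outliers. As $\alpha\downarrow1$, $\gamma_Y$ tends to $\pi/(2\sqrt3)\approx0.907$, whereas $\gamma_{XY}$ tends to $0$.

### 2.2 Choice of the semi-metric

We now let the semi-metric depend on $n$. Accuracy is measured by the worst-case bias under a Lipschitz condition:
$$\mathcal E_n(x)=\sup_f|\hat\theta_x-f(x)|.$$
Here $f$ ranges over the $1$-Lipschitz functions for the norm of $\mathcal H$, and $\hat\theta_x$ is computed from $Y_i=f(X_i)$. Below, $X$ is a new curve, independent of the sample.

**Theorem 2.** *Let $X$ be centered Gaussian, with covariance eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ such that $\kappa_j\sim c_0j^{-\alpha}$, $\alpha>1$. Let $\rho$ be a quantile loss and assume (A3). Suppose that $k/\log n\to\infty$ and $k/n\to0$, and put*
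$$J=\Big\lfloor\frac{4L}{\log L}\Big\rfloor,\qquad \mathcal B_n^2=\frac{2c_0}{\alpha-1}\,J^{1-\alpha}.$$

*(i) If $d$ is the norm of $\mathcal H$, then $\mathcal E_n(X)=O_P(L^{(1-\alpha)/2})$, but $m_Y/n\to0$ almost completely.*

*(ii) Let $T_n$ be any nonrandom operators satisfying (A1) such that $\liminf\mathbb P(m_Y\ge\varepsilon_0n)>0$ for some $\varepsilon_0>0$. Then $\mathcal E_n(X)\ge(1-o_P(1))\,\mathcal B_n$.*

*(iii) Let $T_n$ be the projection on the first $J$ principal components. There is $\varepsilon_0>0$ such that $m_{XY}\ge\varepsilon_0n$ with probability at least $1-n^{-2}$ for large $n$. Moreover $\mathcal E_n(X)/\mathcal B_n\to1$ in probability.*

Note that $\mathcal B_n$ is of order $L^{(1-\alpha)/2}(\log L)^{(\alpha-1)/2}$. The lower bound (ii) requires resistance only to outlying responses, while the semi-metric in (iii) also resists outlying curves.

**Proof of Theorem 2**

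Apply Lemma 1 with $t_0=0$. If fewer than $\beta k$ neighbors have $\|X_i-x\|>z$, then $\mathcal E_n(x)\le z$. If fewer than $\beta k$ have $\|X_i-x\|<z$, then $\mathcal E_n(x)\ge z$, as the choice $f=\|\cdot-x\|$ shows.

Lemma 2 holds for any $\delta>0$, with constants depending on $\delta$, and $sr^2\ge v$. Hence $h_k^2=O_P(r^2)$ at the point $X$ whenever $v\to\infty$.

(i) By (9), $r^2$ is of order $L^{1-\alpha}$. This gives the first claim, and the Corollary gives the second.

(ii) Fix $\varepsilon\in(0,1/6)$ and put $J'=\lceil(1+3\varepsilon)J\rceil$. We first show that, for large $n$,
$$\#\{j:u_j>\varepsilon\}\le J'.\tag{10}$$
If $v$ is below the constant of Theorem 1, this count is at most $v(1+1/\varepsilon)^2=O(1)$. Otherwise, Theorem 1 and the hypothesis force $D=O(1)$, so $\sum w_j^2=O(1)$. Put $U=L^{1/2-\varepsilon}$ and split the indices in two groups.

- An index with $\varepsilon<u_j\le U$ has $w_j\ge1/(4U)$. There are $O(U^2)=o(J)$ of these.
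- An index with $u_j>U$ contributes at least $\frac12(\log U-\frac14)$ to $\ell(s)=L$. There are at most $(1+o(1))J/(1-2\varepsilon)$ of these.

Since $1/(1-2\varepsilon)<1+3\varepsilon$, this proves (10).

Next choose $s'<s$ with $\ell(s')=L-L^{2/3}$, and mark the corresponding objects with primes. By (6), under $\Pi'$ the variable $F'$ has mean $-L+L^{2/3}$ and variance at most $2v'\le4L$. So, for $x$ in a set of measure tending to one, $F'$ lies within $L^{2/3}/2$ of this mean with conditional probability at least $1/2$. For such $x$, the ball
$$B'(x)=\{y:F'(x,y)\le-L+\tfrac32L^{2/3}\}$$
has measure at least $\frac12e^{L^{2/3}/2}\,k/n$. Therefore $B'(X)$ contains the $k$ neighbors of $X$ with probability tending to one.

Under $\Pi'$, the vector $x-y$ is centered Gaussian with covariance
$$\sum_j(2-3a_j'+a_j'^2)\,e_j\otimes e_j+2\operatorname{Cov}X^0 .$$
By (10), $a_j'\le\varepsilon$ for all but at most $J'$ indices. So this covariance dominates $(2-3\varepsilon)(\operatorname{Cov}X-\Sigma)$, where $\Sigma$ has rank at most $J'$. By Weyl's inequality, its $j$-th eigenvalue is at least $(2-3\varepsilon)\kappa_{j+J'}$. Put
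$$z^2=(1-\varepsilon)(2-3\varepsilon)\sum_{j>J'}\kappa_j.$$
The lower tail bound for weighted chi-square sums [Laurent and Massart (2000), Lemma 1] gives
$$\Pi'(\|x-y\|<z)\le\exp\Big(-\frac{\varepsilon^2(\sum_{j>J'}\kappa_j)^2}{4\sum_{j>J'}\kappa_j^2}\Big)\le e^{-c_\varepsilon J}.$$

Since $\mu\otimes\mu=e^{F'}\Pi'$, the expected number of sample curves in $B'(X)$ with $\|X_i-X\|<z$ is at most
$$k\exp\big(\tfrac32L^{2/3}-c_\varepsilon J\big)=o(k).$$
Hence $\mathcal E_n(X)\ge z$ with probability tending to one. Finally $z^2/\mathcal B_n^2\to(1-\varepsilon)(1-\frac32\varepsilon)(1+3\varepsilon)^{1-\alpha}$, and we let $\varepsilon\downarrow0$.

(iii) Here $\lambda_j=\kappa_j$ for $j\le J$. Since $\sum_{j\le J}\log(\kappa_j/\kappa_J)=O(J)$, the equation $\ell(s)=L$ gives
$$\log(1+u_J)=\frac{2L}J+O(1)=\frac12\log L+O(1).$$
Thus $u_J$ is of order $\sqrt L$. For large $n$, all $u_j\ge2$ and $J/4\le v\le J$. Moreover $\sum u_j^{-2}=O(J/L)\to0$.

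Take $\Lambda_\tau$ from the proof of Lemma 4 with $\tau=s$. Then
$$\Lambda_s-\Lambda=\frac12\sum_{j\le J}\big[\log a_j+(1-a_j)\xi_j^2\big].$$
Its mean and variance are $O(\sum u_j^{-2})$. So $G'=\{\Lambda_s-\Lambda\ge-1\}$ has measure at least $1-\delta$ for large $n$.

Put $F^*=\frac s2d^2-\Lambda_s$. If $x\in G'$ and $y\in B(x)$, then $F^*(x,y)\le b+1$. For every $y\in\mathcal H$, the measure $e^{-F^*(x,y)}\mu(dx)$ is a probability under which $\xi_j=\eta_j+Z_j/\sqrt{u_j}$. Under it, $F^*$ has the form of Lemma 5 with $b_j=1-1/u_j\ge1/2$, so its variance is at least $J/8$. Lemma 5(a) yields
$$\mu\{x\in G':y\in B(x)\}\le Ce^b/\sqrt J\le Ck/n\qquad\text{for every }y\in\mathcal H.$$
By (5), $m_{XY}\ge\varepsilon_0n$.

For the bias, the first $J$ coordinates contribute to $\|X_i-X\|^2$ at most
$$h_k^2=O_P(r^2)=O_P(J\kappa_J/u_J)=o_P(\mathcal B_n^2)$$
for every neighbor. The other coordinates play no part in the selection. For each neighbor, their contribution therefore has the law of $2\sum_{j>J}\kappa_jZ_j^2$. This has mean $(1+o(1))\mathcal B_n^2$ and variance $O(\mathcal B_n^4/J)$.

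By the inequalities of Chebyshev and Markov, for each $\varepsilon>0$ all but $o_P(k)$ neighbors have $\|X_i-X\|/\mathcal B_n\in[1-\varepsilon,1+\varepsilon]$. The first paragraph of the proof gives the result. ∎

## 3 Conclusion

A bounded score protects each kNN prediction against a fixed share of bad neighbors. For Gaussian curves with polynomially decaying eigenvalues, this does not protect the predictor against a fixed share of bad data, because the same few observations serve as neighbors of almost all future curves. Theorem 1 measures this effect, and the exponents of the Corollary do not depend on the bounded-score loss or on the kernel.

Robustness must therefore come from the semi-metric as well as from the loss. Theorem 2 shows that, for quantile losses, about $4\log(n/k)/\log\log(n/k)$ principal components give the least worst-case bias compatible with a positive breakdown point.

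The proofs use the Gaussian law and the Hilbertian form of the semi-metric, and the operators $T_n$ are nonrandom. Non-Gaussian curves, the supremum distance, and semi-metrics estimated from the contaminated sample are not covered and remain to be studied.

## References

**arXiv:2612.15441** (2026): The Lebesgue differentiation theorem in infinite dimensions. Preprint.

**Azzedine, N.; Laksaci, A.; Ould Saïd, E.** (2008): On robust nonparametric regression estimation for a functional regressor. *Statistics & Probability Letters*, vol. 78, pp. 3216-3221.

**Bachir, A.; Almanjahie, I. M.; Attouch, M. K.** (2020): The k nearest neighbors estimator of the M-regression in functional statistics. *Computers, Materials & Continua*, vol. 65, pp. 2049-2064.

**Burba, F.; Ferraty, F.; Vieu, P.** (2009): k-nearest neighbour method in functional nonparametric regression. *Journal of Nonparametric Statistics*, vol. 21, pp. 453-469.

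**Centurion, D. I.; Chubarian, K.; Fan, B.; Sgherzi, F.; Radhakrishnan, T. S. et al.** (2023): Geometric algorithms for k-NN poisoning. arXiv:2306.12377.

**Dembo, A.; Kontoyiannis, I.** (2002): Source coding, large deviations, and approximate pattern matching. *IEEE Transactions on Information Theory*, vol. 48, pp. 1590-1615.

**Dereich, S.** (2003): Small ball probabilities around random centers of Gaussian measures and applications to quantization. *Journal of Theoretical Probability*, vol. 16, pp. 427-449.

**Dereich, S.; Lifshits, M. A.** (2005): Probabilities of randomly centered small balls and quantization in Banach spaces. *Annals of Probability*, vol. 33, pp. 1397-1421.

**Donoho, D. L.; Huber, P. J.** (1983): The notion of breakdown point. *A Festschrift for Erich L. Lehmann*, pp. 157-184. Wadsworth.

**Ferraty, F.; Vieu, P.** (2006): *Nonparametric Functional Data Analysis: Theory and Practice*. Springer.

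**Györfi, L.; Pestov, V. G.; Walk, H.; Weiss, R.** (2026): On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

**Kara-Zaïtri, L.; Laksaci, A.; Rachdi, M.; Vieu, P.** (2017): Data-driven kNN estimation in nonparametric functional data analysis. *Journal of Multivariate Analysis*, vol. 153, pp. 176-188.

**Kontoyiannis, I.; Zamir, R.** (2006): Mismatched codebooks and the role of entropy coding in lossy data compression. *IEEE Transactions on Information Theory*, vol. 52, pp. 1922-1938.

**Kostina, V.; Verdú, S.** (2012): Fixed-length lossy compression in the finite blocklength regime. *IEEE Transactions on Information Theory*, vol. 58, pp. 3309-3338.

**Laurent, B.; Massart, P.** (2000): Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, vol. 28, pp. 1302-1338.

**Luschgy, H.; Pagès, G.** (2004): Sharp asymptotics of the functional quantization problem for Gaussian processes. *Annals of Probability*, vol. 32, pp. 1574-1599.

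**Petrov, V. V.** (1975): *Sums of Independent Random Variables*. Springer.

**Preiss, D.** (1981): Gaussian measures and the density theorem. *Commentationes Mathematicae Universitatis Carolinae*, vol. 22, pp. 181-193.

**Preiss, D.; Riss, E.; Tišer, J.** (2021): A set of positive Gaussian measure with uniformly zero density everywhere. *Journal of the European Mathematical Society*, vol. 23.

**Radovanović, M.; Nanopoulos, A.; Ivanović, M.** (2010): Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research*, vol. 11, pp. 2487-2531.

**Stone, C. J.** (1977): Consistent nonparametric regression. *Annals of Statistics*, vol. 5, pp. 595-620.

**Vartanian, A.; Rosenbaum, W.; Alfeld, S.** (2022): Training-time attacks against k-nearest neighbors. arXiv:2208.07272.
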